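# Sharp tensor-train rank certificates for conditional transports from gradient-based sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Dolgov and Zahm bound the Hellinger error of discarding data and parameter coordinates of a Bayesian joint density by the trailing entries of two sensitivity matrices. Their bound certifies the tensor-train (TT) ranks that equal one and leaves the other ranks uncontrolled. We extend it to a certificate for all ranks that is independent of the data and parameter dimensions. For conditionally independent observations and product priors satisfying the Poincaré inequality, the parameter sensitivity matrix alone suffices. For Gaussian priors and noise, we prove lower bounds of the same form for every spectrum, valid for every squared TT and every rotation of the data and of the parameter. For algebraically decaying spectra, we determine the logarithm of the minimax rank, including its leading constant.

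## 1. Introduction

When a parameter $\Theta\in\mathbb R^n$ has to be inferred from many realizations of data $Y\in\mathbb R^m$, it pays to approximate their joint density $\pi$ once and to condition the approximation afterwards. Cui, Dolgov and Zahm [1], building on [2], do this with the square $p$ of a tensor-train. Its Rosenblatt transport is explicit, and its cost is polynomial in the TT ranks. Accuracy is measured in the Hellinger distance
$$
\mathcal D_{\rm H}(\pi,p)^2=\tfrac12\|\sqrt\pi-\sqrt p\|_2^2 .
$$
The expected Hellinger error of the resulting posterior is at most $2\mathcal D_{\rm H}(\pi,p)$ [1, Appendix A].

The scalability of this method rests on two gradient-based matrices, $H_Y$ and $H_\Theta$. Propositions 1 and 2 of [1] show that keeping $s$ data coordinates and $t$ parameter coordinates gives a density $\widetilde\pi$ with
$$
\mathcal D_{\rm H}(\pi,\widetilde\pi)^2\le\frac\kappa4\Big(\sum_{i>s}(H_Y)_{ii}+\sum_{j>t}(H_\Theta)_{jj}\Big),\tag{1}
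$$
where $\kappa$ is a Poincaré constant. The discarded coordinates have TT rank one. No bound is given for the ranks of the retained coordinates, although these determine the cost.

We strengthen (1) to a **certificate for all TT ranks**. For product priors and conditionally independent observations, the certificate does not involve $H_Y$. We then prove that it is **minimax optimal** for nonlinear models with Gaussian prior and noise, in the sense of Proposition 3 below. If the eigenvalues of $H_\Theta$ are bounded by $\lambda_j=j^{-\alpha}$ with $\alpha>1$, the worst-case rank $r^*$ needed for Hellinger error $\varepsilon$ satisfies
$$
\log r^*\sim I_\alpha\,(8\varepsilon^2)^{-1/\alpha},\qquad I_\alpha=\int_0^\infty\frac{\log(1+1/\beta)}{(\beta+\beta^2)^{1/\alpha}}\,d\beta .\tag{2}
$$
For a fixed number of observations, the constant is exactly halved. Thus rank $e^k$ gives a squared error of the order of the single eigenvalue $\lambda_k$. In comparison, applying (1) to $k$ parameters gives $\sum_{j>k}\lambda_j\asymp k\lambda_k$, even if the retained density is represented exactly.

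The closest earlier work is of two kinds. Truncation bounds related to (1) appear in [3,4,5]. They are sharpened by $\phi$-Sobolev inequalities in [6] and by dimensional inequalities in [7]. None of these bounds the ranks of the retained density. Rank bounds are known for Gaussian densities [8], for Sobolev functions, including spaces with dimension weights [9], and for smooth densities in fixed dimension [10]. Adcock, Griebel and Maier [11] obtain sharp subalgebraic errors for Hermite expansions and linear sampling on weighted Gaussian Sobolev balls, and our first step is a truncation of the same type. Our lower bounds must in addition allow arbitrary cores, rotations, and sign changes of the TT before it is squared. We also borrow Maurey's sampling argument [12], ideas of Muckenhoupt [13] and Birman and Solomyak [14] for univariate partitions, and the use of combinatorial dimension in approximation lower bounds [15].

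Section 2 fixes the notation. Section 3 gives the certificates in the original coordinates. Section 4 treats reparametrization and optimality. The lemmas are proved in the Appendix.

## 2. From tensor-trains to densities

Write $x=(y_m,\dots,y_1,\theta_1,\dots,\theta_n)\in\mathbb R^d$. A TT is a function $g(x)=\mathsf G_1(x_1)\cdots\mathsf G_d(x_d)$ with measurable cores $\mathsf G_k(x_k)\in\mathbb R^{r_{k-1}\times r_k}$ and $r_0=r_d=1$. Its rank is $\max_kr_k$. A probability density $g^2$ is called a **squared TT** of that rank.

A finite sum of products of univariate functions has a TT representation in which $r_k$ is its separation rank across the cut between $x_{1:k}$ and $x_{k+1:d}$ [16]. Multiplying by a product of univariate functions does not increase the ranks.

Suppose $\|\sqrt\pi-g\|_2^2\le E<1$. Then $2\langle\sqrt\pi,|g|\rangle\ge1-E+\|g\|_2^2\ge2\|g\|_2\sqrt{1-E}$. Hence $p=g^2/\|g\|_2^2$ satisfies
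$$
\mathcal D_{\rm H}(\pi,p)^2\le1-\sqrt{1-E}\le E.\tag{3}
$$

Let $\rho=\prod_i\rho_i$ be a reference density dominating $\pi$, and let $f=\sqrt{\pi/\rho}$. If $f\in H^1(\rho)$, the matrices $H_Y$ and $H_\Theta$ are the diagonal blocks of
$$
H=4\int\nabla f\,\nabla f^\top d\rho .
$$
We say that $\rho_i$ has Poincaré constant $\kappa$ if $\operatorname{Var}_{\rho_i}(h)\le\kappa\int|h'|^2d\rho_i$ for all locally absolutely continuous $h$. We write $\gamma$ for the standard Gaussian density in any dimension.

Our bounds are expressed through the entropy of the geometric distribution with mean $b$,
$$
\psi(b)=\log(1+b)+b\log(1+1/b),\qquad\psi(0)=0,
$$
which is increasing in $b$.

## 3. Certified ranks

### 3.1. General joint densities

**Proposition 1.** *Suppose $f\in H^1(\rho)$ and each $\rho_i$ has Poincaré constant $\kappa$. Let $J\subseteq\{1,\dots,d\}$. For $i\in J$, suppose that $L^2(\rho_i)$ has an orthonormal basis $e_{i,0}=1,e_{i,1},\dots$ with*
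$$
\sum_{\nu\ge0}\nu\,\langle h,e_{i,\nu}\rangle^2\le\kappa\int|h'|^2d\rho_i\qquad\text{for all }h\in H^1(\rho_i).\tag{4}
$$
*For $\delta>0$, put*
$$
a_i=\frac\kappa4H_{ii},\qquad S=\sum_{i\in J}\psi(a_i/\delta),\qquad E=\delta+\sum_{i\notin J}a_i .
$$
*If $E<1$, there is a squared TT $p(x)=p_J(x_J)\prod_{i\notin J}\rho_i(x_i)$ of rank at most $2e^{S/2}$ such that $\mathcal D_{\rm H}(\pi,p)^2\le1-\sqrt{1-E}$.*

Condition (4) holds for Gaussian factors with the Hermite basis and for uniform factors with the cosine basis. Letting $\delta\to0$ recovers (1), in the sharper form given in [6, Theorem 3.5].

**Remark 1.** In this generality, some condition beyond the Poincaré inequality is necessary. Take a Laplace reference on $\mathbb R^2$ and $\sqrt\pi=R^{-1/2}\sum_{l=1}^R\chi(x_1-l)\chi(x_2-l)$, where $\chi\ge0$ is a smooth bump in $(0,1)$ of unit $L^2$ norm. The matrix $H$ does not depend on $R$. Every kernel with absolute value $\sqrt\pi$ has operator norm at most $R^{-1/2}$, so every squared TT of rank $r$ has $\mathcal D_{\rm H}^2\ge1-\sqrt{r/R}$.

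### 3.2. Bayesian joint densities

Bayesian structure allows us to remove both (4) and the data sensitivities. Consider
$$
\pi(y,\theta)=\prod_{i=1}^m\pi_i(y_i|\theta)\prod_{j=1}^n\rho_j(\theta_j).\tag{5}
$$
Let $F(\theta)=\prod_i\sqrt{\pi_i(\cdot|\theta)}$, which is a unit vector in $L^2(\mathbb R^m)$. We assume that $F$ belongs to the vector-valued space $H^1$ of the prior, so that $(H_\Theta)_{jj}=4\|\partial_jF\|^2$. No regularity in $y$ is assumed.

**Proposition 2.** *Let $\pi$ be as in (5). Suppose each $\rho_j$ is continuous and positive on an open interval, vanishes elsewhere, and has Poincaré constant $\kappa$. For $J\subseteq\{1,\dots,n\}$ and $\delta>0$, put*
$$
a_j=\frac\kappa4(H_\Theta)_{jj},\qquad S=\sum_{j\in J}\psi(a_j/\delta),\qquad E=2\delta+\sum_{j\notin J}a_j .
$$
*If $E<1$, there is a squared TT $p=p_J(y,\theta_J)\prod_{j\notin J}\rho_j(\theta_j)$ of rank at most $\lceil e^{12S}/\delta\rceil$ such that $\mathcal D_{\rm H}(\pi,p)^2\le1-\sqrt{1-E}$. If (4) holds for $j\in J$, the rank bound improves to $\lceil e^S/\delta\rceil$.*

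In particular, Proposition 2 covers the Laplace prior of the Besov example in [1].

### 3.3. Proofs of Proposition 1 and Proposition 2

We use three lemmas, proved in Appendix A.

**Lemma 1.** *Let $b_i>0$ and $w_i=\log(1+1/b_i)$ for $i$ in a finite set $J$, and let $\tau\in\mathbb R$. The number of $\nu\in\mathbb N_0^J$ with $w\cdot\nu\le\tau$ is at most*
$$
Z=e^\tau\prod_{i\in J}(1+b_i).
$$
*Let $J=J'\sqcup J''$. Consider a matrix with row indices $(\nu_{J'},p)$, $1\le p\le M'$, and column indices $(\nu_{J''},q)$, $1\le q\le M''$. If its entries vanish unless $w\cdot\nu\le\tau$, then its rank is at most $2(M'M''Z)^{1/2}$.*

**Lemma 2.** *Let $\rho$ be a univariate density as in Proposition 2. There are an orthonormal basis $e_0=1,e_1,\dots$ of $L^2(\rho)$ and numbers $c(\nu)\ge0$ such that, for $h\in H^1(\rho)$ and $0<q<1$,*
$$
\sum_\nu c(\nu)\langle h,e_\nu\rangle^2\le3\kappa\int|h'|^2d\rho,\qquad\sum_\nu q^{c(\nu)}\|e_\nu\|_{L^1(\rho)}\le1+\frac{6q}{1-q}.
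$$

**Lemma 3.** *Let $V$ be a closed subspace of $L^2$ of the prior, with orthonormal basis $(e_\nu)$ and orthogonal projection $P_V$. For every $M\ge1$, there are functions of the form $\widetilde F=\sum_{l=1}^MF(\theta^l)\,v_l(\theta)$ with $v_l\in V$ that satisfy, respectively,*

*(a) $\|P_VF-\widetilde F\|^2\le\dim V/M$;*

*(b) $\|P_VF-\widetilde F\|^2\le(\sum_\nu\|e_\nu\|_{L^1})^2/M$, with each $v_l$ a multiple of a single $e_\nu$.*

*Proof of Proposition 1.* Indices with $a_i=0$ can be removed from $J$. Put $b_i=a_i/\delta$, $w_i=\log(1+1/b_i)$ and $W=\sum_{i\in J}w_ib_i$, so that $e^W\prod_{i\in J}(1+b_i)=e^S$. For $i\notin J$, choose any orthonormal basis starting with the constant $1$. Let $\hat f_\nu$ be the coefficients of $f$ in the product basis, and set
$$
\Lambda=\Big\{\nu:\ \nu_i=0\text{ for }i\notin J,\quad\sum_{i\in J}w_i\nu_i\le W\Big\}.
$$
Applying the Poincaré inequality and (4) in each variable gives
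$$
\sum_{\nu\notin\Lambda}\hat f_\nu^2\le\sum_{i\notin J}\sum_{\nu:\nu_i\ge1}\hat f_\nu^2+\frac1W\sum_{i\in J}w_i\sum_\nu\nu_i\hat f_\nu^2\le\sum_{i\notin J}a_i+\delta.\tag{6}
$$
The term containing $W$ is absent if $J$ is empty. By Lemma 1, the truncation of $f$ to $\Lambda$ has rank at most $2e^{S/2}$ across every cut. Multiply it by $\sqrt\rho$ and apply (3). ∎

*Proof of Proposition 2.* Define $b_j$, $w_j$ and $W$ as above. Expand $F$ in products of the bases of Lemma 2, and replace the last constraint in $\Lambda$ by $\sum_{j\in J}w_jc_j(\nu_j)\le3W$. Let $V$ be the closed span of the corresponding basis functions. The calculation (6), now with vector coefficients, gives
$$
\|F-P_VF\|^2\le\delta+\sum_{j\notin J}a_j .
$$
Lemma 2 with $q=e^{-w_j}$, for which $q/(1-q)=b_j$, gives
$$
\sum_{\nu\in\Lambda}\|e_\nu\|_{L^1}\le e^{3W}\prod_{j\in J}(1+6b_j)\le e^{6S}.
$$
Apply Lemma 3(b) with $M=\lceil e^{12S}/\delta\rceil$. The two errors are orthogonal, so $\|F-\widetilde F\|^2\le E$. By (5), $\widetilde F$ is a sum of $M$ products of univariate functions. Multiplying by the square root of the prior and applying (3) proves the first claim.

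Under (4), use the set $\Lambda$ of the previous proof, for which $|\Lambda|\le e^S$, and apply Lemma 3(a) with $M=\lceil e^S/\delta\rceil$. The ranks are at most $M$ up to the cut between data and parameter, and at most $|\Lambda|\le M$ after it. ∎

## 4. Reparametrization and minimax ranks

### 4.1. Gaussian prior and Gaussian noise

As in Proposition 2 of [1], we now consider
$$
\pi(y,\theta)\propto\exp\big(-\tfrac12|y-G(\theta)|^2-\tfrac12|\theta|^2\big),\qquad H_\Theta=\int\nabla G^\top\nabla G\,d\gamma,\tag{7}
$$
with $G\in H^1(\gamma;\mathbb R^m)$. Let $r(\pi,\varepsilon)$ be the smallest rank of a squared TT within Hellinger distance $\varepsilon$ of $\pi$. The TT may be written in any variables $(A^\top y,B^\top\theta)$ with $A$ and $B$ orthogonal.

Given a nonincreasing summable sequence $\lambda_j\ge0$, let $r^*(\lambda,\varepsilon)$ be the supremum of $r(\pi,\varepsilon)$ over all $m$, $n$ and $G$ whose ordered eigenvalues satisfy $\lambda_j(H_\Theta)\le\lambda_j$. Let $r_m^*(\lambda,\varepsilon)$ be the same supremum over models with at most $m$ observations. Put
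$$
t(\delta)=\min\Big\{t\ge0:\sum_{j>t}\lambda_j\le\delta\Big\},\qquad S_\lambda(\delta)=\sum_{j\le t(\delta)}\psi(\lambda_j/\delta).
$$

**Proposition 3.** *There is an absolute constant $C$ such that, for every such $\lambda$ and every $0<\varepsilon\le1/36$,*
$$
\tfrac15S_\lambda(800\varepsilon^2)-C\le\log r^*(\lambda,\varepsilon)\le S_\lambda(\varepsilon^2)+\log(5/\varepsilon^2).
$$

**Proposition 4.** *Let $\lambda_j=\lambda_1j^{-\alpha}$ with $\lambda_1>0$ and $\alpha>1$, and let $I_\alpha$ be as in (2). As $\varepsilon\to0$,*
$$
\log r^*(\lambda,\varepsilon)\sim I_\alpha\Big(\frac{\lambda_1}{8\varepsilon^2}\Big)^{1/\alpha},\qquad\log r_m^*(\lambda,\varepsilon)\sim\frac{I_\alpha}2\Big(\frac{\lambda_1}{8\varepsilon^2}\Big)^{1/\alpha}\quad\text{for each fixed }m\ge1 .
$$

All the upper bounds are attained in the eigenbasis of $H_\Theta$, with no rotation of the data. The reparametrization of $\Theta$ proposed in [1] is therefore minimax optimal in this sense.

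**Remark 2 (Scope).** These are statements about the best single squared TT. We do not claim that TT-cross finds it, and the lower bounds do not address compositions of several maps. Proposition 4 shows that an algebraically decaying spectrum alone cannot certify ranks polynomial in $1/\varepsilon$, even for one observation.

### 4.2. Proof of Proposition 3

The lower bounds rely on the following lemmas, proved in Appendix B. The first reduces the problem to the level sets of $p/\gamma$, which do not depend on the sign of the TT.

**Lemma 4.** *Let $z>0$. Under $\gamma$, let $X$ have mean zero, $\|X\|_2=1$ and $\|X\|_4^4\le20$. Suppose $\|\sqrt{\pi/\gamma}-1-zX\|_2\le3z^2$. If a density $p$ satisfies $|\int_{\{p>c\gamma\}}X\,d\gamma|\le\zeta$ for all $c\ge0$, then*
$$
\sqrt2\,\mathcal D_{\rm H}(\pi,p)\ge z\,(1-3z-22\zeta^{2/3}).
$$

We verify its hypothesis using $\sqrt{\pi/\gamma}=\exp(y\cdot G/2-|G|^2/4)$ and the elementary bound
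$$
\int_{\mathbb R}(e^{su-s^2}-1-su)^2\,d\gamma(u)=2+s^2-2(1+s^2)e^{-s^2/2}\le s^4.\tag{8}
$$

Call $U\in H^1(\gamma;\mathbb R^m)$ a **$D$-spread map** if $|U(\theta)|=1$ almost everywhere and $\int UU^\top d\gamma\preceq I/D$. Put $\Gamma(U)=\int\nabla U^\top\nabla U\,d\gamma$.

The tensor product of $D_l$-spread maps of disjoint blocks of variables is $\prod_lD_l$-spread. Its matrix $\Gamma$ is block diagonal with blocks $\Gamma(U_l)$, because $U_l\cdot\partial_jU_l=0$.

**Lemma 5.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. Let $U$ be $D$-spread, and let $G=2zU$ in (7). Every squared TT $p$ of rank $r\le c_\eta D$, in any variables $(A^\top y,B^\top\theta)$, satisfies $\sqrt2\,\mathcal D_{\rm H}(\pi,p)\ge z(1-3z-\eta)$.*

*Proof of Proposition 3.* For the upper bound, rotate $\theta$ into the eigenbasis of $H_\Theta$. Apply Proposition 2 with $\kappa=1$, $\delta=\varepsilon^2/4$ and $J=\{j\le n:j\le t(\varepsilon^2)\}$. Then $E\le3\varepsilon^2/4$, and the rank is at most $\lceil4e^{S_\lambda(\varepsilon^2)}/\varepsilon^2\rceil$.

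For the lower bound, put $z=3\varepsilon$ and $b_j=\lambda_j/(28z^2)$. Let $\mathsf c(u)\in\mathbb R^2$ be the point of the unit circle reached after $u$ full turns, and let $\Phi$ be the normal distribution function. Then $|(\mathsf c\circ\Phi)'|^2\le7$.

For each $j$ with $b_j\ge1$, put $L=\lfloor\sqrt{b_j}\rfloor$ and use the map
$$
L^{-1/2}\big(\mathsf c(l\Phi(\theta_j))\big)_{l=1}^L .
$$
It has $\Gamma\le7b_j$ and is $D_j$-spread with $D_j=2L\ge\max(2,\sqrt{b_j})$. Thus $\psi(b_j)\le1+\log(2b_j)\le5\log D_j$.

Divide the remaining indices into consecutive blocks $K_1,\dots,K_Q$, closing a block when its sum of $b_j$ first reaches $1$. Each block has sum in $[1,2)$, and the indices left over have sum at most $1$. On $K_l$ use the map
$$
\big(\sqrt{q_j}\,\mathsf c(\Phi(\theta_j))\big)_{j\in K_l},\qquad q_j=\frac{b_j}{\sum_{i\in K_l}b_i}\le b_j .
$$
It has $\Gamma\preceq7\operatorname{diag}(b_j)$ and is $D'_l$-spread with $D'_l=2/\max_{j\in K_l}b_j\ge2$. For $l<Q$, monotonicity of the sequence gives
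$$
\sum_{j\in K_l}\psi(b_j)\le\sum_{j\in K_l}b_j\big(1+\log(2/b_j)\big)\le2(1+\log D'_{l+1})\le5\log D'_{l+1}.
$$

Let $U$ be the tensor product of all these maps, and let $D$ be the product of the numbers $D_j$ and $D'_l$. The last block and the leftover indices have $\sum\lambda_j\le84z^2\le800\varepsilon^2$. Therefore $S_\lambda(800\varepsilon^2)\le5\log D$. If no map was constructed, this quantity is zero and there is nothing to prove.

The model $G=2zU$ has $H_\Theta=4z^2\Gamma(U)\preceq\operatorname{diag}(\lambda_j)$, so it is admissible. By Lemma 5 with $\eta=1/4$, any rank at most $c_{1/4}D$ leaves an error of at least $z/(2\sqrt2)>\varepsilon$. ∎

### 4.3. Proof of Proposition 4

Define $\varphi$ on $[0,\infty)$ by $\varphi(\beta+\beta^2)=\psi(\beta)$. Its derivative at $\beta+\beta^2$ is $\log(1+1/\beta)/(1+2\beta)$. Thus $\varphi$ is increasing and concave, $\varphi(0)=0$, and
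$$
\int_0^\infty\varphi(u^{-\alpha})\,du=\int_0^\infty b^{-1/\alpha}\varphi'(b)\,db=I_\alpha .
$$
For $\delta>0$, put $N=(\lambda_1/(4\delta))^{1/\alpha}$ and $b_j=\lambda_j/(4\delta)=(j/N)^{-\alpha}$. Throughout the proof we fix an integer $Q\ge2$, let $\delta\to0$, and finally let $Q\to\infty$.

*Upper bounds.* Take $\delta=2(1-1/Q)\varepsilon^2$. By (3), it suffices to reach squared $L^2$ error $\delta+o(\delta)$, uniformly over the models. In the eigenbasis of $H_\Theta$ we have $\|\partial_jF\|^2\le\delta b_j$.

Put $k=\lceil N/Q\rceil$. For $1\le l\le Q^2$, set
$$
K_l=\{lk+1,\dots,(l+1)k\},\qquad c_l=(1+1/Q)^2(l/Q)^{-\alpha}.
$$
Let $J$ contain the other parameter indices. If $n$ is too small to contain the blocks, append dummy variables. Averaging over them at the end increases neither the error nor the ranks.

*Step 1: choice of a subspace.* Let $P_{\ell,\nu}$ project onto functions of spherical-harmonic degree $\ell_l$ in the direction of $\theta_{K_l}$ for each $l$, and of Hermite degree $\nu_j$ in $\theta_j$ for each $j\in J$. Let $\chi$ be the indicator of the event that $|\theta_{K_l}|^2\le(1+1/Q)k$ for all $l$. Multiplication by $\chi$ commutes with these projections.

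Since $F(\theta)$ is a unit vector for every $\theta$, the chi-square tail bound gives
$$
\|(1-\chi)F\|^2\le Q^2e^{-c(Q)k}=o(\delta),
$$
with $c(Q)>0$.

Put $\mu_{\ell,\nu}=\|\chi P_{\ell,\nu}F\|^2$. On the sphere in $\mathbb R^k$, harmonics of degree $i$ have Laplace eigenvalue $i(i+k-2)$. Keeping only the angular part of the gradient on $\{\chi=1\}$ gives
$$
\sum_{\ell,\nu}\frac{\ell_l(\ell_l+k-2)}{(1+1/Q)k}\,\mu_{\ell,\nu}\le\sum_{j\in K_l}\|\partial_jF\|^2\le\delta k\,(l/Q)^{-\alpha}.
$$
Write $\sigma_l=\ell_l(\ell_l+k)/k^2$. For large $k$, it follows that $\sum\sigma_l\mu_{\ell,\nu}\le\delta c_l$. The Hermite expansion also gives $\sum\nu_j\mu_{\ell,\nu}\le\delta b_j$.

With $w_j=\log(1+1/b_j)$, let $\Lambda$ consist of the pairs $(\ell,\nu)$ such that
$$
k\sum_l\varphi'(c_l)\sigma_l+\sum_{j\in J}w_j\nu_j\le W:=k\sum_l\varphi'(c_l)c_l+\sum_{j\in J}w_jb_j .
$$
Markov's inequality gives $\sum_{(\ell,\nu)\notin\Lambda}\mu_{\ell,\nu}\le\delta$.

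We also project onto polynomials of total degree at most $R=\lceil\delta^{-2}\rceil$ in each block. This projection commutes with the previous ones. By the Hermite expansion, it adds at most $\sum_j\lambda_j/(4R)=o(\delta)$ to the squared error. The resulting space $V$ therefore satisfies $\|F-P_VF\|^2\le\delta+o(\delta)$.

*Step 2: counting.* The space $V$ lies in the span of the functions
$$
\prod_l\Big(q_l(\theta_{K_l})\,|\theta_{K_l}|^{2i_l}\Big)\prod_{j\in J}\mathrm{He}_{\nu_j}(\theta_j),\tag{9}
$$
where $(\ell,\nu)\in\Lambda$, $0\le\ell_l,i_l\le R$, and $q_l$ is a monomial of degree $\ell_l$. By the entropy bound for binomial coefficients and concavity of $\varphi$, the number of choices of $q_l$ is at most
$$
\binom{\ell_l+k}{k}\le e^{k\varphi(\sigma_l)}\le e^{k\varphi(c_l)+k\varphi'(c_l)(\sigma_l-c_l)}.
$$
For fixed $\ell$, the constraint on $\nu$ is $w\cdot\nu\le\tau_\ell:=W-k\sum_l\varphi'(c_l)\sigma_l$. Consequently,
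$$
e^{\tau_\ell}\prod_{j\in J}(1+b_j)\prod_l\binom{\ell_l+k}k\le e^{S_Q},\qquad S_Q:=k\sum_l\varphi(c_l)+\sum_{j\in J}\psi(b_j).\tag{10}
$$
By Lemma 1, there are at most $(R+1)^{2Q^2}e^{S_Q}$ functions (9). Comparing sums with integrals gives, uniformly in $n$,
$$
\limsup_{\delta\to0}\frac{S_Q}N\le(1+1/Q)^2I_\alpha+\int_{(0,1/Q)\cup(Q,\infty)}\psi(u^{-\alpha})\,du.\tag{11}
$$
The right side tends to $I_\alpha$ as $Q\to\infty$.

*Step 3: arbitrary $m$.* Apply Lemma 3(a) with $M=R\dim V$. This adds $o(\delta)$ to the squared error and bounds the ranks up to the data–parameter cut by $M$. A parameter cut splits at most one block, so each function (9) has rank at most $R+1$ there by the binomial theorem. All ranks are thus at most $(R+1)^{2Q^2+1}e^{S_Q}$. Since $\log R=o(N)$, (11) proves the upper bound for $r^*$.

*Step 4: fixed $m$.* Translate $y$ so that $\int G\,d\gamma=0$, which does not change ranks. The Poincaré inequality gives
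$$
\big\|\nabla_y\sqrt{\pi/\gamma}\big\|^2=\tfrac14\int|G|^2d\gamma\le\tfrac14\sum_j\lambda_j .
$$
Projecting also onto total Hermite degree at most $R$ in $y$ therefore adds $o(\delta)$ to the squared error. The result is a sum of at most $(R+1)^m$ terms, each a product of univariate functions of $y$ times an element of $V$.

Fix $v\in V$ and a parameter cut. Expand $v$ in the functions (9), and expand the radial factor of the split block binomially. Group the terms by $(\ell,i)$, by the binomial term, and by the degree of the part of the split monomial lying left of the cut. There are at most $(R+1)^{2Q^2+2}$ groups.

The coefficient matrix of each group has the form in Lemma 1, where $p$ and $q$ index the monomials on the two sides. By (10), its rank is at most $2e^{S_Q/2}$. Hence all ranks are at most $e^{S_Q/2+o(N)}$, which proves the upper bound for $r_m^*$.

*Lower bound for $r^*$.* Now take $\delta=2(1+1/Q)\varepsilon^2$, $z=\sqrt\delta$, $k=\lfloor N/Q\rfloor$ and $n=Q^2k$. For $1\le l\le Q^2$, redefine
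$$
K_l=\{(l-1)k+1,\dots,lk\},\qquad c_l=(1-1/Q)(l/Q)^{-\alpha}.
$$
Then $c_l\le b_j-Q^{-\alpha-1}$ for $j\in K_l$. Let $\ell_l$ be the largest integer with $\ell_l(\ell_l+k-2)\le k(k-2)c_l$.

Let $D_l$ be the dimension of the space of spherical harmonics of degree $\ell_l$ in $\mathbb R^k$. Choose a basis of this space that is orthonormal for the uniform probability measure. Let $U_l$ be the vector of basis functions evaluated at $\theta_{K_l}/|\theta_{K_l}|$, divided by $\sqrt{D_l}$.

The addition theorem gives $|U_l|=1$, and $\int U_lU_l^\top d\gamma=I/D_l$. The matrix $\Gamma(U_l)$ is rotation invariant. Its trace is $\ell_l(\ell_l+k-2)/(k-2)$, since $\int|\theta_{K_l}|^{-2}d\gamma=1/(k-2)$. In particular, $U_l\in H^1(\gamma)$ for $k\ge3$, and $\Gamma(U_l)\preceq c_lI$.

Thus $U=\bigotimes_lU_l$ is $D$-spread with $D=\prod_lD_l$, and
$$
\Gamma(U)\preceq\operatorname{diag}(b_j)-Q^{-\alpha-1}I.\tag{12}
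$$
Using $D_l\ge\binom{\ell_l+k-2}{\ell_l}$ and Stirling's formula, we obtain
$$
\liminf_{\delta\to0}\frac{\log D}N\ge\frac1Q\sum_{l=1}^{Q^2}\varphi(c_l)\ge(1-1/Q)\int_{1/Q}^Q\varphi(u^{-\alpha})\,du.\tag{13}
$$
By (12), the model $G=2zU$ is admissible. Choose $\eta>0$ with $(1-\eta)\sqrt{1+1/Q}>1$. Lemma 5 gives $r^*>c_\eta D$ for small $\varepsilon$, and (13) proves the claim.

*Lower bound for $r_m^*$.* It suffices to treat $m=1$. We need one more lemma, also proved in Appendix B.

**Lemma 6.** *Let $\mathcal C$ consist of the sets $\{\theta\in\mathbb R^n:|g(B^\top\theta)|>c\}$, where $g$ is a TT of rank at most $r$, $B$ is orthogonal and $c\ge0$. For $n$ larger than an absolute constant, there is a finite family $\mathcal C'$ of measurable sets with $\log|\mathcal C'|\le r^2n^8$ such that every $\Xi\in H^1(\gamma)$ satisfies*
$$
\sup_{C\in\mathcal C}\Big|\int_C\Xi\,d\gamma\Big|\le\max_{C\in\mathcal C'}\Big|\int_C\Xi\,d\gamma\Big|+\frac2n\big(1+\|\Xi\|_2^2+\|\nabla\Xi\|_2\big).
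$$

Keep the map $U$ above, and take $r=\lfloor\sqrt D/n^5\rfloor$. Let $\Xi_\xi=\xi\cdot U$, where $\xi\sim\mathcal N(0,I_D)$. This function is a spherical harmonic in each block, so
$$
\|\Xi_\xi\|_2^2=|\xi|^2/D,\qquad\|\nabla\Xi_\xi\|_2^2=T|\xi|^2/D,\qquad T=\operatorname{trace}\Gamma(U)=O(n).
$$
By (13), $D$ grows exponentially in $n$. We record four facts.

1. $\|\Xi_\xi\|_2\to1$ in probability.
2. $\mathbb E\|\Xi_\xi\|_4^4=3$, so $\|\Xi_\xi\|_4^4\le6$ with probability at least $1/2$.
3. The matrix $\int\nabla\Xi_\xi\nabla\Xi_\xi^\top d\gamma$ has mean $\Gamma(U)$. Each entry is a quadratic form in $\xi$ of operator norm at most $T/D$, and so has variance at most $2T^2/D$. Its Frobenius distance from $\Gamma(U)$ therefore tends to zero in probability.
4. Each $\int_C\Xi_\xi\,d\gamma$ is a centered Gaussian of variance at most $1/D$. Hence $\mathbb E\max_{C\in\mathcal C'}|\int_C\Xi_\xi\,d\gamma|\le(2\log(2|\mathcal C'|)/D)^{1/2}\to0$.

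For small $\delta$, we can thus choose $\xi$ such that the bound in 2 holds and the deviations in 1, 3 and 4 are $o(1)$. Put $\Xi=\Xi_\xi/\|\Xi_\xi\|_2$ and $G=2z\Xi$. This scalar model is admissible because of the margin in (12).

By (8), $X=y\,\Xi(\theta)$ satisfies the hypotheses of Lemma 4. If $p$ is a squared TT of rank at most $r$ in rotated variables, every section of $\{p>c\gamma\}$ at fixed $y$ belongs to $\mathcal C$. Lemma 6 therefore allows $\zeta=o(1)$, and
$$
\mathcal D_{\rm H}(\pi,p)\ge(1-o(1))\sqrt{1+1/Q}\;\varepsilon>\varepsilon .
$$
Hence $r_1^*\ge\sqrt D/n^5$, and (13) completes the proof. ∎

## Appendix A. Proofs of the lemmas in Section 3

### A.1. Proof of Lemma 1

The number of indices is at most $\sum_\nu e^{\tau-w\cdot\nu}=Z$. For any real $\tau'$, each nonzero entry of the matrix lies in a row with $w_{J'}\cdot\nu_{J'}\le\tau'$ or in a column with $w_{J''}\cdot\nu_{J''}\le\tau-\tau'$. The rank is therefore at most
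$$
M'e^{\tau'}\prod_{i\in J'}(1+b_i)+M''e^{\tau-\tau'}\prod_{i\in J''}(1+b_i).
$$
The product of these two terms is $M'M''Z$. Choose $\tau'$ to make them equal. ∎

### A.2. Proof of Lemma 2

For an interval $I$, put $\mu(I)=\int_I\rho$ and $\mathcal R(I)=\int_I1/\rho$. Cut the support at the quantiles $2^{-l}$ and $1-2^{-l}$, $l\ge1$. The resulting partition $\mathcal P_1$ has two cells of mass $2^{-l-1}$ for each $l\ge1$.

For $I\in\mathcal P_1$, take a function that is $0$ on the side of $I$ containing the median, is $1$ on the other side, and has slope $\pm1/(\rho\,\mathcal R(I))$ on $I$. Its variance is at least $\mu(I)/2$, and its energy is $1/\mathcal R(I)$. Hence $\mu(I)\mathcal R(I)\le2\kappa$.

Obtain $\mathcal P_{j+1}$ by splitting each cell of $\mathcal P_j$ at the point where the fractions of $\mu$ and $\mathcal R$ lying to its left sum to one. On each half, $\mu\mathcal R$ is reduced by a factor of at least four. Thus $\mu\mathcal R\le2\kappa4^{1-j}$ on $\mathcal P_j$.

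The squared oscillation of $h$ on $I$ is at most $\mathcal R(I)\int_I|h'|^2d\rho$, and a variance is at most a quarter of the squared oscillation. The conditional expectation $\mathbb E_j$ given $\mathcal P_j$ therefore satisfies
$$
\|h-\mathbb E_jh\|^2\le2\kappa4^{-j}\|h'\|^2 .
$$

To each split of an interval, attach the normalized mean-zero function that is constant on its two parts and zero elsewhere. Level $1$ consists of the split at the median and the successive splits of the two tails that produce $\mathcal P_1$. Level $j\ge2$ consists of the splits producing $\mathcal P_j$ from $\mathcal P_{j-1}$. The constant has level $0$. These functions are orthonormal. They are complete because $|I|^2\le\mu(I)\mathcal R(I)\to0$.

Assign $c(\nu)=2^j-1$ to level $j$, and let $\mathbb E_0h$ be the mean of $h$. Then
$$
\sum_\nu c(\nu)\langle h,e_\nu\rangle^2=\sum_{j\ge0}2^j\|h-\mathbb E_jh\|^2\le\kappa\Big(1+2\sum_{j\ge1}2^{-j}\Big)\|h'\|^2=3\kappa\|h'\|^2 .
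$$

The $L^1$ norm of a basis function is at most the square root of the mass of its support. At level $1$, these norms sum to at most $1+2\sum_{l\ge1}2^{-l/2}<6$. At level $j\ge2$, the Cauchy–Schwarz inequality in each cell of $\mathcal P_1$ bounds their sum by $2\sum_{l\ge1}(2^{j-2}2^{-l-1})^{1/2}\le6\cdot2^{j-1}$. The second assertion now follows from
$$
\sum_{j\ge1}2^{j-1}q^{2^j-1}\le\sum_{i\ge1}q^i=\frac q{1-q}.\qquad∎
$$

### A.3. Proof of Lemma 3

An average of $M$ independent copies of a Hilbert-valued random variable $Z$ has expected squared distance at most $\mathbb E\|Z\|^2/M$ from $\mathbb EZ$. We may assume that the claimed bounds are finite.

For (a), draw $\theta'$ from the prior and take $Z=F(\theta')\sum_\nu e_\nu(\theta')e_\nu$. Then $\mathbb EZ=P_VF$ and $\mathbb E\|Z\|^2=\dim V$.

For (b), let $L=\sum_\nu\|e_\nu\|_{L^1}$. Draw $(\nu,\theta')$ with density $|e_\nu(\theta')|/L$ with respect to counting measure times the prior. Take $Z=L\operatorname{sign}(e_\nu(\theta'))F(\theta')e_\nu$. Then $\mathbb EZ=P_VF$ and $\|Z\|=L$. ∎

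## Appendix B. Proofs of the lemmas in Section 4

We write $[u]_L=\max(-L,\min(u,L))$.

### B.1. Proof of Lemma 4

Put $v=(\sqrt{p/\gamma}-1)/z$. Then $\sqrt2\,\mathcal D_{\rm H}(\pi,p)\ge z(\|X-v\|_2-3z)$.

We have $[v]_L=-L+\int_{-L}^L\mathbf 1_{\{v>s\}}\,ds$. Each set $\{v>s\}$ is either the whole space or of the form $\{p>c\gamma\}$ with $c\ge0$. Since $X$ has mean zero, $|\langle[v]_L,X\rangle|\le2L\zeta$. Clipping is a contraction, so
$$
\|X-v\|_2\ge\langle[X]_L-[v]_L,X\rangle\ge1-20/L^2-2L\zeta .
$$
Take $L=\zeta^{-1/3}$, or let $L\to\infty$ if $\zeta=0$. ∎

### B.2. Proof of Lemma 5

Under $\gamma$, the variable $X=y\cdot U(\theta)$ is standard normal, and $\sqrt{\pi/\gamma}=e^{zX-z^2}$. By (8), Lemma 4 applies.

Whatever the rotations, $\sqrt{p/\gamma}=|\sum_{l\le r}u_l(y)v_l(\theta)|$ for some functions $u_l$ and $v_l$. Each section of $\{p>c\gamma\}$ at fixed $y$ is therefore a disjoint union of two members of
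$$
\mathcal A=\Big\{\big\{\theta:\textstyle\sum_lt_lv_l(\theta)>t_0\big\}:t\in\mathbb R^{r+1}\Big\}.
$$
Positivity sets of a linear space of dimension at most $r+1$ have Vapnik–Chervonenkis dimension at most $r+1$ [17]. By Haussler's theorem [18], for $0<\omega<1$ such a family has an $\omega$-net of indicators in $L^2(\gamma)$ with at most $\mathcal N=e(r+2)(2e/\omega^2)^{r+1}$ elements.

For a fixed set $C$ and standard normal $y$, the variable $\int_Cy\cdot U\,d\gamma$ is a centered Gaussian. Its variance is $|\int_CU\,d\gamma|^2\le1/D$, by the Cauchy–Schwarz inequality and $\int UU^\top d\gamma\preceq I/D$. Moreover, $\mathbb E_y\|y\cdot U\|_2\le1$. We may therefore take
$$
\zeta=2\,\mathbb E_y\sup_{C\in\mathcal A}\Big|\int_Cy\cdot U\,d\gamma\Big|\le2\omega+2\sqrt{2\log(2\mathcal N)/D}.
$$
Choosing first $\omega$ and then $r/D$ small, in terms of $\eta$ only, gives $22\zeta^{2/3}\le\eta$. ∎

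### B.3. Proof of Lemma 6

Partition $\mathbb R$ into two half-lines and $2n^5$ intervals of length $n^{-4}$ covering $[-n,n]$. Choose an $n^{-4}$-net of the orthogonal group in operator norm, with at most $(3n^4)^{n^2}$ elements. Let $\mathcal C'\subset\mathcal C$ consist of the sets whose rotation lies in this net and whose cores are constant on each interval of the partition.

For a fixed rotation, such a set is determined by the signs of $M=(2n^5+2)^n$ polynomials $g^2-c^2$. They have degree at most $2n$ in $P=n(2n^5+2)r^2+1$ variables. By Warren's theorem in the form of [19, Corollary 2.1], $M$ polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta M)^P$ sign patterns. For $M<P$ this bound is trivial. Thus $\log|\mathcal C'|=O(r^2n^7\log n)\le r^2n^8$ for large $n$.

Let $\phi$ be the image of $[\Xi]_n$ under the Ornstein–Uhlenbeck semigroup at time $n^{-2}$. Mehler's formula gives $|\phi|\le n$ and $|\nabla\phi|\le n^2$. The Hermite expansion gives
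$$
\|\Xi-\phi\|_1\le\|\Xi-[\Xi]_n\|_1+\|[\Xi]_n-\phi\|_2\le\big(\|\Xi\|_2^2+\|\nabla\Xi\|_2\big)/n.\tag{14}
$$

Let $C\in\mathcal C$ be defined by $(g,B,c)$, and let $B'$ be a nearest point of the net to $B$. For each coordinate and each interval, independently draw a point from $\gamma$ conditioned on that interval. Replace the core on that interval by its value at this point. Together with $B'$ and $c$, the new cores define a random set $C'\in\mathcal C'$.

Let $u$ and $u'$ be standard Gaussian vectors that lie in the same product cell and are independent given that cell. Then
$$
\int_C\phi\,d\gamma-\mathbb E\int_{C'}\phi\,d\gamma=\mathbb E\Big[\mathbf 1_{\{|g(u)|>c\}}\big(\phi(Bu)-\phi(B'u')\big)\Big].
$$
On bounded cells, $|Bu-B'u'|\le n^{-4}(|u|+\sqrt n)$. The unbounded cells have total mass at most $2ne^{-n^2/2}$. The difference above is therefore at most $2n^{-3/2}+4n^2e^{-n^2/2}\le2/n$ in absolute value, for large $n$. Applying (14) twice proves the lemma. ∎
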